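\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tp}{^{\sf T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Asymptotically Exact Semidefinite Relaxations for Constrained Decentralized Control with Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a hierarchy of semidefinite programs that bound from below the optimal cost of finite-horizon linear quadratic decentralized control under almost sure polyhedral constraints. The bounds hold for every information graph and every square-integrable disturbance, and each fixed level has size polynomial in the problem dimensions. Under the assumptions of Lin and Bitar, the first level is at least their conic bound, which rests on a partially nested relaxation and can vanish when the optimal cost is positive. Suppose that the cost is coercive on the feasible inputs, as it is when the input weight is positive definite. We prove that the hierarchy converges to the optimal cost of the original problem if the purified output has a square-integrable density, or if the information structure is partially nested. The first case covers arbitrary nonclassical information graphs and Witsenhausen's counterexample. Strict feasibility is not required. When the only constraints are bounds on individual inputs, the disturbance is bounded and elliptically contoured, and the density is H\"older continuous in mean square, the gap decays algebraically in the level.
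\end{abstract}

\section{Introduction}

A decentralized controller can use its input both to steer the plant and to signal to other controllers. This makes optimal design nonconvex \cite{Wit68} and, already in finite models, NP-hard \cite{PT86}. Partially nested information structures remove the incentive to signal and restore convexity \cite{HC72}. For other structures one usually optimizes over a restricted family of policies \cite{FK18,LB20}, and a lower bound on the optimal cost is then needed to judge the result.

For Witsenhausen's counterexample and its variants, such bounds have been derived from information-theoretic inequalities \cite{GPS13,KC15}. The recent paper \cite{OT26} studies global bounds for that example and reviews earlier ones, including enclosures of the optimal cost by enumeration on a grid. For general linear systems with polyhedral constraints, the closest work is that of Lin and Bitar \cite{LB17}. They enlarge the information graph until it is partially nested, following Chu \cite{Chu72}, and prove that their enlargement is the best of its kind. They then restrict the multipliers of the constraints to be affine, following \cite{KWG11,HGK11}. For elliptically contoured disturbances supported on an ellipsoid, the outcome is a single conic program. Each step leaves a gap. Richer multipliers \cite{BK11} address the second gap. They cannot reduce the first, because the enlarged graph provides free of charge the information that the controllers would otherwise pay to signal.

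Convergent approximations are known in neighboring settings. For teams with finite observation and action sets, Saldi, Kar{\i}ks{\i}z, Raginsky, and Chitambar \cite{SKRC19} give a convergent sequence of linear programs, building on \cite{BH13}. For continuous spaces, quantized policies approach the optimal cost from above under regularity conditions \cite{SYL17}, but the resulting finite models are nonconvex. Non-signaling and related relaxations are surveyed in \cite{SY22}. A convergent moment hierarchy for centralized partially observed problems with finitely many states appears in \cite{AGM26}. We know of no convergent sequence of finite-dimensional convex lower bounds for the problem of \cite{LB17}, in which signals are continuous, controllers share measurements, and constraints hold almost surely.

\emph{Summary of Results:} \ We give such a sequence. It compares the closed loop with experiments in which some measurements are disconnected from the plant and replaced by independent probes. One family of inequalities links the two. If the purified output has a square-integrable density, this yields an exact convex reformulation for every information graph (Theorem~\ref{thm:exact}). Truncating it gives semidefinite programs with values $J_1\le J_2\le\cdots$. Our main result, Theorem~\ref{thm:main}, shows that $J_1$ is at least the bound of \cite{LB17} under the assumptions made there. It also shows that, under a coercivity assumption, $J_d$ tends to the optimal cost whenever the density exists and is square-integrable, or the graph is partially nested. Theorem~\ref{thm:rate} adds an algebraic rate for input-constrained problems with bounded, sufficiently regular disturbances. Proposition~\ref{prop:ex} exhibits networks of $N$ subsystems for which every partially nested relaxation has value zero while $J_3\ge N/1000$.

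Several ingredients are borrowed. The change of measure is Witsenhausen's static reduction \cite{Wit88}. Replicating independent sources under a symmetry constraint is the idea of \cite{BH13,SKRC19} and, for shared sources, of the inflation technique \cite{NW20}. We also use the Aldous--Hoover theorem \cite{Kal05}, moment relaxations \cite{Las01}, quadratic lower bounds on divergences \cite{Bach22}, and smoothing by positive kernels \cite{FF21}. What we add is the coupling that makes these tools exact for the constrained control problem, and a truncation that tolerates unbounded signals.

\emph{Notation:} \ We write $[n]=\{1,\dots,n\}$, and $y_S$ for the subvector of $y$ indexed by $S$. The second-order cone is $\mathcal K_2$, the unit circle is $\T$, and $\im^2=-1$. The norm and inner product of $L^2(\R^n)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a vector $v$ of any length, $q(v)=\prod_j[\pi(1+v_j^2)]^{-1}$ is the density of independent standard Cauchy variables. An infeasible minimization problem has value $+\infty$.

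\section{Problem Formulation}

\subsection{System Model}

We use the model of \cite{LB17}. A network of $N$ subsystems evolves from a known initial state according to
\[
x(t+1)=A(t)x(t)+B(t)u(t)+G(t)\xi(t),\qquad y(t)=C(t)x(t)+H(t)\xi(t)
\]
for $t=0,\dots,T-1$. The vectors $u(t)$ and $y(t)$ consist of local inputs $u_i(t)$ and local outputs $y_i(t)$. Stacking over time gives $x=Bu+G\xi$ and $y=Cx+H\xi$, where $u\in\R^{N_u}$ and $\xi=(1,\xi(0),\dots,\xi(T-1))\in\R^{N_\xi}$. We drop from $y$ the entries that are constant regardless of input and disturbance, and let $n\ge1$ count the rest. Then
\begin{equation}\label{eq:loop}
y=\eta+Du,\qquad \eta:=(CG+H)\xi,\qquad D:=CB,
\end{equation}
where $\eta$ is the \emph{purified output}. Subscripts without a time argument refer to scalar entries: $j$ for outputs, and $a,b$ for inputs. If $D_{jb}\ne0$, then input $b$ occurs strictly before output $j$.

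\subsection{Disturbance Model}

The disturbance has law $\mathbf P$ and finite second-moment matrix $M=\E[\xi\xi\tp]$. We fix a matrix $W$ with $W\xi\in\mathcal K_2$ almost surely; $W=0$ is allowed. The \emph{ellipsoidal model} is the special case treated in \cite{LB17}. There $\xi$ is elliptically contoured, its support is the ellipsoid $\{\xi_1=1,\ W\xi\in\mathcal K_2\}$, and $M$ is positive definite. In that model, conditional expectations of $\xi$ given linear functions of $\xi$ are affine \cite{CHS81}.

The following assumption is in force only where it is cited.

\begin{assumption}[Noisy Measurements]\label{as:noise}
The purified output $\eta$ has a density $p\in L^2(\R^n)$.
\end{assumption}

\subsection{System Constraints}

The slack vector $s:=-(F_xx+F_uu+F_\xi\xi)\in\R^m$ must be nonnegative almost surely. Eliminating the state gives $s=-Fu-F_0\xi$, with $F=F_u+F_xB$ and $F_0=F_\xi+F_xG$.

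\subsection{Decentralized Control Design}

The information graph $\G_I$ has an edge $(k,i)$ when controller $i$ observes the present and past outputs of subsystem $k$. Let $I_a\subseteq[n]$ be the set of outputs available when input $a$ is chosen. For another graph $\G$ we write $I_a(\G)$. The set $\Gamma(\G_I)$ of \emph{policies} consists of the Borel maps $\gamma:\R^n\to\R^{N_u}$ such that $\gamma_a$ depends only on $y_{I_a}$. A policy is \emph{feasible} if its closed-loop input $u=\gamma(y)$ is square-integrable and $s\ge0$ almost surely.

Given positive semidefinite $R_x$ and $R_u$, put $\ell(\xi,u)=x\tp R_xx+u\tp R_uu$ and $J(\gamma)=\E\,\ell(\xi,u)$. The design problem is
\begin{equation}\label{eq:main}
J^*(\G_I):=\inf\{J(\gamma)\ :\ \gamma\in\Gamma(\G_I)\text{ feasible}\}.
\end{equation}
Let $R=R_u+B\tp R_xB$. The next assumption is also in force only where it is cited.

\begin{assumption}[Coercivity]\label{as:coer}
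If $Ru=0$ and $Fu\le0$, then $u=0$.
\end{assumption}

It holds if $R$ is positive definite, and also if the constraints bound the input.

\section{Preliminaries}

\subsection{Opening Feedback Loops}

Fix a policy $\gamma$, a set $S\subseteq[n]$, and $v\in\R^S$. To \emph{open} $S$ is to feed the controllers $v$ in place of $y_S$:
\[
y_S=v,\qquad y_{S^c}=\eta_{S^c}+(Du)_{S^c},\qquad u=\gamma(y).
\]
By causality these equations determine a unique input $u^S(\eta,v)$. The choice $S=\emptyset$ gives the closed loop, and $u^{[n]}(\eta,v)=\gamma(v)$. Let $K_a^S$ be the smallest set $K\supseteq I_a$ such that
\begin{equation}\label{eq:closed}
j\in K\setminus S\ \text{ and }\ D_{jb}\ne0\quad\Longrightarrow\quad I_b\subseteq K.
\end{equation}
Note that $K_a^{[n]}=I_a$. For $S\neq\emptyset$, if $\eta_S$ has a conditional density $p_S(\cdot\,|\,\eta_{S^c})$, set
\[
\kappa_S:=\E\int p_S(v\,|\,\eta_{S^c})^2\,dv .
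\]
Otherwise set $\kappa_S=\infty$. Under Assumption~\ref{as:noise}, $\kappa_{[n]}=\|p\|^2$.

\begin{lemma}\label{lem:open}
Let $\gamma\in\Gamma(\G_I)$ and $S\subseteq[n]$.
\begin{enumerate}[(i)]
\item The entry $u_a^S(\eta,v)$ depends only on $\eta_{K_a^S\setminus S}$ and $v_{K_a^S\cap S}$.
\item For fixed $\eta_{S^c}$, the map $v\mapsto v-(Du^S(\eta,v))_S$ is a bijection of $\R^S$ that preserves Lebesgue measure. Its inverse sends $\eta_S$ to the closed-loop output $y_S$, and the closed-loop input is $u^S(\eta,y_S)$.
\item Let $S\ne\emptyset$, and let $v$ have density $q$ and be independent of $\xi$. For all bounded complex Borel functions $\phi$,
\begin{equation}\label{eq:couple}
2\re\E\big[q(y_S)\phi(\eta_{S^c},y_S,u)\big]-\E\big[q(v)\,|\phi(\eta_{S^c},v,u^S(\eta,v))|^2\big]\le\kappa_S .
\end{equation}
\end{enumerate}
\end{lemma}

\emph{Proof of Lemma \ref{lem:open}:} \ By \eqref{eq:closed} and induction on time, every output in $K_a^S$ is a function of the variables listed in (i). This proves (i).

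The $j$th entry of the map in (ii) is $v_j$ minus a Borel function of strictly earlier entries of $v$. Such a map is invertible by recursion and preserves measure by Fubini's theorem. If its value at $v$ is $\eta_S$, then the opened trajectory satisfies \eqref{eq:loop}, and so it is the closed-loop trajectory.

For (iii), assume $\kappa_S<\infty$. Write $\psi=q(v)\phi(\eta_{S^c},v,u^S)$ and $\tilde p=p_S(v-(Du^S)_S\,|\,\eta_{S^c})$. By (ii), the left side of \eqref{eq:couple} equals $\E\int(2\tilde p\re\psi-|\psi|^2)\,dv$. This is at most $\E\int\tilde p^2dv$, which equals $\kappa_S$, again by (ii). \hfill$\blacksquare$

Under Assumption~\ref{as:noise}, part (ii) with $S=[n]$ gives the static reduction
\begin{equation}\label{eq:static}
\E\,\psi(y,u)=\int\psi(y,\gamma(y))\,p(y-D\gamma(y))\,dy
\end{equation}
for bounded Borel $\psi$.

\subsection{The Partially Nested Bound}

Call a graph $\G$ \emph{partially nested} if $j\in I_a(\G)$ and $D_{jb}\ne0$ imply $I_b(\G)\subseteq I_a(\G)$. Every graph that is partially nested in the sense of \cite{LB17} has this property. We use two facts about a partially nested $\G\supseteq\G_I$. First,
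\begin{equation}\label{eq:KI}
K_a^\emptyset\subseteq I_a(\G),
\end{equation}
by minimality of $K_a^\emptyset$. Second, if each $u_a$ is a Borel function of $\eta_{I_a(\G)}$, then $u$ is the closed-loop input of a policy in $\Gamma(\G)$ \cite{HC72}. Indeed, $\eta_{I_a(\G)}$ can be recovered from $y_{I_a(\G)}$ recursively in time through \eqref{eq:loop}.

In our notation, the conic program of \cite[Thm.~2]{LB17} is
\begin{equation}\label{eq:LB}
\begin{aligned}
\text{minimize}\quad&\E\,\ell(\xi,X\xi)\\
\text{subject to}\quad&(X\xi)_a\text{ is an affine function of }\eta_{I_a(\G)}\text{ for each }a,\\
&Z=-FX-F_0,\qquad e_1\tp MZ\tp\ge0,\\
&\text{each column of }WMZ\tp\text{ lies in }\mathcal K_2,
\end{aligned}
\end{equation}
where $e_1$ is the first unit vector. Denote its value by $J^{\rm LB}(\G)$. It is shown in \cite{LB17} that $J^{\rm LB}(\G)\le J^*(\G)\le J^*(\G_I)$ in the ellipsoidal model.

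\section{An Exact Convex Reformulation}

We now open every loop and query the controllers repeatedly. Output $j$ is given probes $v_j^1,v_j^2,\dots$. A multi-index $\iota\in\mathbb N^n$ selects the probe vector $v^\iota=(v_j^{\iota_j})_{j\in[n]}$, and $w^\iota\in\R^{N_u}$ records the response. The next definition keeps only those properties of the experiment that are linear in its law.

\begin{definition}[Probing Array]\label{def:array}
Real random variables $(v_j^l,w_a^\iota)$ form a \emph{probing array} if
\begin{enumerate}[(i)]
\item the probes $v_j^l$ are independent standard Cauchy variables;
\item $w_a^\iota=w_a^{\iota'}$ whenever $\iota$ and $\iota'$ agree on $I_a$;
\item the joint law is unchanged when finitely many labels $l$ of any one output are permuted, in the probes and in the multi-indices simultaneously.
\end{enumerate}
With $\one=(1,\dots,1)$, let $\mathcal N$ be the set of laws of $(v^\one,w^\one)$ over all probing arrays.
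\end{definition}

Let $\mathcal M$ be the set of laws of square-integrable pairs $(\xi,u)$ such that $\xi$ has law $\mathbf P$, $s\ge0$ almost surely, and $u$ is conditionally independent of $\xi$ given $\eta$. Under such a law, $y$ is defined by \eqref{eq:loop}. Both $\mathcal M$ and $\mathcal N$ are convex, and so is the problem
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{minimize}\quad&\E_\mu\,\ell(\xi,u)\\
\text{subject to}\quad&\mu\in\mathcal M,\quad\nu\in\mathcal N,\\
&2\E_\mu[q(y)\phi(y,u)]-\E_\nu[q(v)\phi(v,w)^2]\le\|p\|^2\\
&\text{for all bounded real Borel functions }\phi.
\end{aligned}
\end{equation}

\begin{theorem}[Exactness]\label{thm:exact}
Let Assumption~\ref{as:noise} hold. Problem \eqref{eq:LP} has value $J^*(\G_I)$. Moreover, for each feasible $(\mu,\nu)$ there is a feasible $\gamma\in\Gamma(\G_I)$ with $J(\gamma)\le\E_\mu\ell$.
\end{theorem}

We first identify the elements of $\mathcal N$.

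\begin{lemma}\label{lem:mix}
For each $\nu\in\mathcal N$ there are a random parameter $\vartheta$ and policies $\gamma^\vartheta\in\Gamma(\G_I)$, jointly measurable in $(\vartheta,y)$, such that $\nu$ is the law of $(v,\gamma^\vartheta(v))$. Here $v$ has density $q$ and is independent of $\vartheta$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:mix}:} \ The Aldous--Hoover theorem \cite[Cor.~7.23]{Kal05} concerns arrays $(X^\iota)_{\iota\in\mathbb N^n}$ in a Borel space whose law is invariant under separate permutations of the $n$ indices. It states that such an array has the same law as $\big(f((\omega_A^{\iota_A})_{A\subseteq[n]})\big)_\iota$, for some Borel $f$ and independent uniform variables $\omega_A^{\iota_A}$. Apply it to $X^\iota=(v^\iota,w^\iota)$, and write $\omega_A$ for the variables belonging to $\iota=\one$.

Choose $\iota'$ to agree with $\one$ exactly on $I_a$. Given $(\omega_A)_{A\subseteq I_a}$, the variables $w_a^\one$ and $w_a^{\iota'}$ are independent and identically distributed. They are also equal, so their conditional law is a point mass. Hence $w_a^\one=f_a((\omega_A)_{A\subseteq I_a})$ almost surely for a Borel $f_a$. In the same way, $v_j^l=g_j(\omega_\emptyset,\omega_{\{j\}}^l)$.

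Given $\omega_\emptyset$, the sequence $(v_j^l)_l$ is thus independent and identically distributed. Its empirical law converges almost surely to the Cauchy law, which must therefore be its conditional law. The pairs $(v_j^1,\omega_{\{j\}})$, $j\in[n]$, are conditionally independent given $\omega_\emptyset$. It follows that $v:=v^\one$ is independent of $\omega_\emptyset$.

Take new independent uniform variables $\zeta_j$. Choose Borel functions $h_j$ such that $h_j(\omega_\emptyset,v_j,\zeta_j)$ has the conditional law of $\omega_{\{j\}}$ given $(\omega_\emptyset,v_j)$. By the conditional independence just noted, substituting these for all the $\omega_{\{j\}}$ preserves the joint law of $v$ and $(\omega_A)_A$. After the substitution, $f_a$ is a function of $v_{I_a}$ and of $\vartheta:=(\omega_\emptyset,\zeta,(\omega_A)_{|A|\ge2})$, and $\vartheta$ is independent of $v$. \hfill$\blacksquare$

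\emph{Proof of Theorem \ref{thm:exact}:} \ A feasible policy $\gamma$ defines the probing array $w^\iota=\gamma(v^\iota)$. By Lemma~\ref{lem:open}(iii), this array and the closed-loop law are feasible for \eqref{eq:LP}, with cost $J(\gamma)$. It remains to prove the second assertion.

Let $(\mu,\nu)$ be feasible, and take $\gamma^\vartheta$ from Lemma~\ref{lem:mix}. Let $\mu^*$ be the law of $(\xi,u)$ when $\gamma^\vartheta$ is run in closed loop, with $\vartheta$ independent of $\xi$. Fix a finite Borel version of $p$, and put $\tilde p(y,u)=p(y-Du)$. For bounded real Borel $\varphi$,
\[
\E_\mu\,\tilde p=\|p\|^2,\qquad \E_\nu[\tilde p^2/q]=\|p\|^2,\qquad \E_\nu[\tilde p\varphi]=\E_{\mu^*}[q\varphi].
\]
The first identity holds because $y-Du=\eta$ has density $p$ under $\mu$. The other two follow by conditioning on $\vartheta$ and applying Lemma~\ref{lem:open}(ii) and \eqref{eq:static}, respectively.

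Insert $\phi=\min(\tilde p/q,k)+\lambda\varphi$ in \eqref{eq:LP}, and let $k\to\infty$. By dominated convergence, the terms that do not involve $\lambda$ cancel, leaving
\[
2\lambda\big(\E_\mu[q\varphi]-\E_{\mu^*}[q\varphi]\big)\le\lambda^2\,\E_\nu[q\varphi^2]\qquad\text{for all }\lambda\in\R .
\]
Thus $\E_\mu[q\varphi]=\E_{\mu^*}[q\varphi]$. Since $q>0$, the pair $(y,u)$, and hence $(\eta,u)$, has the same law under $\mu$ and $\mu^*$. Under both, the conditional law of $\xi$ given $(\eta,u)$ is its conditional law given $\eta$ under $\mathbf P$. Therefore $\mu=\mu^*$. Consequently $\gamma^\vartheta$ is almost surely feasible and $\E J(\gamma^\vartheta)=\E_\mu\ell$. Some value of $\vartheta$ gives the required policy. \hfill$\blacksquare$

\section{A Moment Approach to Finite-dimensional Relaxation}

We truncate \eqref{eq:LP} by keeping finitely many probes and test functions. We also include experiments that open only a few loops, so that low levels can detect signaling in a large network.

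\subsection{Restriction to Trigonometric Test Functions}

The Cayley transform $c(z)=(z-\im)/(z+\im)$ maps $\R$ bijectively onto $\T\setminus\{1\}$ and carries the Cauchy law to the uniform law. Let $\tau$ be its inverse, extended by $\tau(1)=0$. For scalar $z$ we have $q(z)=|1-c(z)|^2/(4\pi)$.

Fix a level $d\ge1$. There is one \emph{experiment} for each $S\subseteq[n]$ with $|S|\le d$, and it has the following \emph{signals}.
\begin{itemize}
\item For $S=\emptyset$, they are the entries of $\xi$, $\eta$, $y$, and $u$. Each is an affine function of $(\xi,u)$.
\item For $S\ne\emptyset$, they are the entries of $\eta_{S^c}$, the probes $v_j^l$ for $j\in S$ and $l\in[d]$, and the responses $w_a^\iota$ for $\iota\in[d]^S$. The symbols $w_a^\iota$ and $w_a^{\iota'}$ are identified if $\iota$ and $\iota'$ agree on $K_a^S\cap S$.
\end{itemize}
The probes and the entries of $\xi$ and $\eta$ are called \emph{exogenous}. Their joint law is known, the probes being standard Cauchy and independent of each other and of $\xi$.

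To each signal $z$ attach a formal variable $c_z$, with $\bar c_z=c_z^{-1}$, that stands for $c(z)$. Within an experiment, let $\mathcal T_r$ be the complex span of the monomials $c^\alpha=\prod_zc_z^{\alpha_z}$ with integer exponents and degree $|\alpha|_1\le r$. We regard $q(y_S)$ and $q(v^\one)$ as elements of $\mathcal T_{|S|}$. Let $\mathcal P_r$ be the polynomials of degree at most $r$ in $u$ and the nonconstant entries of $\xi$. Put $\mathcal V^\emptyset=\mathcal P_1\otimes\mathcal T_d$, and $\mathcal V^S=\mathcal T_d$ for $S\ne\emptyset$.

The decision variables are linear functionals $L_S$, which play the role of expectations. The functional $L:=L_\emptyset$ is defined on $\mathcal P_2\otimes\mathcal T_{2d}$, and the others on $\mathcal T_{2d}$. They are subject to five groups of constraints.

\begin{enumerate}[({C}1)]
\item \emph{Positivity and consistency.} We require $L_S(|g|^2)\ge0$ for $g\in\mathcal V^S$, and $L_S(f)=\E f$ whenever $f$ involves only exogenous signals. Also, $L_S$ is invariant under permutations of the labels of any one output.

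\item \emph{Cayley relations.} For every closed-loop signal $z$ and every $g\in\mathcal T_{2d-1}$,
\[
L\big([(z+\im)c_z-(z-\im)]\,g\big)=0 .
\]

\item \emph{System constraints.} For all $i,i'\in[m]$ and $g\in\mathcal T_d$,
\[
L(s_i|g|^2)\ge0,\qquad L(s_is_{i'})\ge0,\qquad WL(s_i\xi)\in\mathcal K_2 .
\]

\item \emph{Information.} Let $K$ be $[n]$ or one of the sets $K_a^S$. Let $f\in\mathcal V^S$ involve only $\xi$ and $\eta$. Let $g\in\mathcal V^S$ involve only probes and those inputs or responses whose index $b$ satisfies $K_b^S\subseteq K$. Then
\[
2\re L_S(\bar gf)\le L_S(|g|^2)+\E\big|\E[f\,|\,\eta_{K\setminus S}]\big|^2 .
\]

\item \emph{Coupling.} If $S\ne\emptyset$ and $\kappa_S<\infty$, then for every trigonometric polynomial $\phi$ of degree at most $d-|S|$ in the Cayley variables of its arguments,
\[
2\re L\big(q(y_S)\phi(\eta_{S^c},y_S,u)\big)-L_S\big(q(v^\one)|\phi(\eta_{S^c},v^\one,w^\one)|^2\big)\le\kappa_S .
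\]
\end{enumerate}

The level-$d$ relaxation is
\begin{equation}\label{eq:SDP}
J_d:=\inf\{L(\ell)\ :\ (L_S)_{|S|\le d}\text{ satisfies (C1)--(C5)}\}.
\end{equation}
This is a semidefinite program. Each quantified inequality says that a Hermitian form, with coefficients affine in the functionals, is nonnegative; in (C5) one first homogenizes. There are at most $(n+1)^d$ experiments, each with at most $N_\xi+2n+d^2+N_ud^d$ signals. For fixed $d$, the size is therefore polynomial in $N_\xi$, $n$, $N_u$, and $m$. The expectations in (C1) and (C4) and the constants $\kappa_S$ do not involve any policy, and we treat them as data.

By (C1), the Cauchy--Schwarz inequality holds for the form $L_S(\bar gg')$. In particular, $|L_S(c^\alpha)|\le1$ for $|\alpha|_1\le2d$. Scaling $f$ in (C4) shows that
\begin{equation}\label{eq:orth}
\E[f\,|\,\eta_{K\setminus S}]=0\quad\Longrightarrow\quad L_S(\bar gf)=0 .
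\end{equation}

\subsection{Convergence to the Optimal Cost}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every information graph $\G_I$ and every square-integrable disturbance, the following hold.
\begin{enumerate}[(i)]
\item $J_1\le J_2\le\cdots\le J^*(\G_I)$.
\item In the ellipsoidal model, $J_1\ge J^{\rm LB}(\G)$ for every partially nested $\G\supseteq\G_I$.
\item Under Assumption~\ref{as:coer}, $\lim_dJ_d\ge J^*(\G)$ for every partially nested $\G\supseteq\G_I$. In particular, $\lim_dJ_d=J^*(\G_I)$ if $\G_I$ is partially nested.
\item Under Assumptions~\ref{as:noise} and~\ref{as:coer},
\[
\lim_{d\to\infty}J_d=J^*(\G_I).
\]
This includes the case $J^*(\G_I)=+\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption~\ref{as:coer} hold, and let $\eta$ have nonsingular covariance. If $(\xi(0),\dots,\xi(T-1))$ is Gaussian, or has a bounded density with compact support, then $J_d\to J^*(\G_I)$ for every $\G_I$.
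\end{corollary}

Indeed, $p$ is bounded in both cases, and so Assumption~\ref{as:noise} holds. Corollary~\ref{cor} applies to Witsenhausen's counterexample, where $\eta=(x_0,x_0+v)$ with $x_0,v$ independent Gaussians, and the cost $k^2u_1^2+(x_0+u_1-u_2)^2$, $k>0$, is positive definite in $u$.

With more regularity the convergence is quantitative, and the relaxation also produces a controller. The proof is in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
Suppose that the only constraints are $|u_a|\le\bar u_a$, with $\bar u_a\ge0$, for all $a\in[N_u]$. Suppose that $\xi$ is bounded and that $\E[\xi\,|\,\eta]$ is affine, as in the ellipsoidal model. Let Assumption~\ref{as:noise} hold, with $\|p(\cdot+h)-p\|=O(|h|^\sigma)$ for some $\sigma\in(0,1]$. Then, for every $\G_I$,
\[
0\le J^*(\G_I)-J_d=O(d^{-\beta}),
\]
where $\beta>0$ depends only on $n$, $N_u$, and $\sigma$. More precisely, for large $d$, every feasible point of \eqref{eq:SDP} can be rounded to a random piecewise constant feasible policy with expected cost at most $L(\ell)+O(d^{-\beta})$.
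\end{theorem}

If $\xi$ is uniform on an ellipsoid and $\eta$ has nonsingular covariance, then $p$ is bounded and of bounded variation, so one can take $\sigma=1/2$.

\begin{remark}[Limitations]
We do not prove exactness for nonclassical problems that violate Assumption~\ref{as:noise}, such as those with noiseless measurements. For them we have only parts (i)--(iii) of Theorem~\ref{thm:main}. We prove no rate under state constraints or unbounded disturbances. The exponent $\beta$ is small, the size of \eqref{eq:SDP} grows rapidly with $d$, and the proof of part (iv) uses levels $d\ge n$.
\end{remark}

\subsection{Separation from Partially Nested Relaxations}

Let $T=2$, and let the network consist of $N/2$ identical uncoupled pairs of subsystems, with scalar inputs and outputs and no constraints. Each controller sees only its own output. In the first pair,
\begin{gather*}
y_1(0)=\xi_1(0),\qquad y_1(1)=u_1(0)+\xi_1(1),\\
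y_2(0)=\xi_2(0),\qquad y_2(1)=u_1(0)+u_2(0)+\xi_2(1),
\end{gather*}
and the cost is $u_1(0)^2+u_2(0)^2+u_1(1)^2+(u_2(1)-\xi_1(0))^2$. The last term is the square of an unmeasured terminal state. The following result is proved in Appendix~\ref{app:ex}.

\begin{proposition}\label{prop:ex}
In this network, $J^*(\G)=0$ for every partially nested $\G\supseteq\G_I$.
\begin{enumerate}[(i)]
\item If the disturbance is uniform on a ball, then $J^{\rm LB}(\G)=0$ while $\lim_dJ_d=J^*(\G_I)>0$.
\item If its entries are independent and uniform on $[-2,2]$, then $J_3\ge N/1000$.
\end{enumerate}
\end{proposition}

Part (i) shows that the improvement is strict within the ellipsoidal model. Part (ii) shows that a program of polynomial size can exceed every partially nested relaxation by an amount proportional to the number of subsystems.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

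We use two lemmas, proved in Appendices~\ref{app:coer} and~\ref{app:round}. For a function $g=\sum_\alpha g_\alpha c^\alpha$ on a torus, put $\|g\|_*=\sum_\alpha(1+|\alpha|_1)|g_\alpha|$. This norm is submultiplicative, and it bounds both the supremum and the Lipschitz constant of $g$. Implied constants depend only on the control problem.

\begin{lemma}\label{lem:coer}
Under Assumption~\ref{as:coer}, $L(|u|^2)=O(1+L(\ell))$, uniformly over all levels and all feasible points of \eqref{eq:SDP}.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $(L_S)$ be feasible at level $d\ge N_\xi+2n+N_u$.
\begin{enumerate}[(i)]
\item There is a law $\mu$ of $(\xi,u)$ under which $\xi_1=1$ and $s\ge0$ almost surely, $\E_\mu z^2\le L(z^2)$ for all real $z\in\mathcal P_1$, and
\[
|\E_\mu g-L(g)|=O\big((1+L(|u|^2))^{1/2}\,d^{-1/2}\,\|g\|_*\big)\qquad\text{for }g\in\mathcal T_{2d}.
\]
\item Suppose $nk+N_uk^n\le d$. Let $\mathcal Z$ be the set of signals of experiment $[n]$ with labels at most $k$. There is a random $\theta\in\T^{\mathcal Z}$ whose law is invariant under label permutations, whose probe coordinates are independent and uniform, and for which
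\[
|\E g(\theta)-L_{[n]}(g)|=O(k^nd^{-1}\|g\|_*)
\]
for all $g\in\mathcal T_{2d}$ involving only $\mathcal Z$.
\end{enumerate}
\end{lemma}

\emph{Proof of part (i):} \ A feasible point at level $d+1$ restricts to one at level $d$ with the same objective value. Next, take a feasible policy. In experiment $S$ set $w^\iota=u^S(\eta,v^\iota)$, which respects the identification of symbols by Lemma~\ref{lem:open}(i). Set $c_z=c(z)$, and let $L_S$ be the expectation. Then (C1)--(C3) hold, and (C5) is \eqref{eq:couple}. In (C4), Lemma~\ref{lem:open}(i) shows that $g$ is a function of $\eta_{K\setminus S}$ and the probes. Hence $\E[\bar gf]=\E[\bar g\,\E[f|\eta_{K\setminus S}]]$, and (C4) follows. Since $L(\ell)=J(\gamma)$, we get $J_d\le J^*(\G_I)$.

\emph{Proof of part (ii):} \ Given a feasible point at level one, put $X=L(u\xi\tp)M^{-1}$, so that $L((u-X\xi)\xi\tp)=0$. Fix $a$, and let
\[
f=(X\xi)_a-\E[(X\xi)_a\,|\,\eta_{K_a^\emptyset}].
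\]
In the ellipsoidal model $f$ is linear in $\xi$. By \eqref{eq:orth},
\[
0=L(u_af)=\E[(X\xi)_af]=\E f^2 .
\]
Hence $(X\xi)_a$ is affine in $\eta_{K_a^\emptyset}$, and by \eqref{eq:KI} also in $\eta_{I_a(\G)}$. With $Z=-FX-F_0$ we have $MZ\tp=L(\xi s\tp)$, so (C3) gives the remaining constraints of \eqref{eq:LB}. Finally,
\[
L(\ell)=\E\,\ell(\xi,X\xi)+L\big((u-X\xi)\tp R(u-X\xi)\big)\ge J^{\rm LB}(\G).
\]

\emph{Proof of part (iii):} \ We may assume that $J_\infty:=\lim_dJ_d$ is finite. Choose feasible points $(L_S^d)$ with $L^d(\ell)\to J_\infty$. By Lemma~\ref{lem:coer}, the laws supplied by Lemma~\ref{lem:round}(i) have bounded second moments. Along a subsequence they converge weakly to a law $\mu$.

The set $\{\xi_1=1,\ s\ge0\}$ is closed, and $\ell$ is a sum of squares of affine functions. Hence $\mu$ has finite second moments, $s\ge0$ almost surely, and $\E_\mu\ell\le J_\infty$. Every trigonometric polynomial $g$ in the closed-loop signals is a bounded continuous function of $(\xi,u)$, so
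\begin{equation}\label{eq:lim}
L^d(g)\to\E_\mu g .
\end{equation}

Since $c$ is injective, the Stone--Weierstrass theorem shows that trigonometric polynomials in the Cayley transforms of a random vector determine its law and are dense in its $L^2$ space. By (C1) and \eqref{eq:lim}, $\xi$ has law $\mathbf P$ under $\mu$. Likewise, (C4) for $S=\emptyset$ passes to the limit. It then extends by density to all square-integrable functions $f$ of $\xi$ and $g$ of the permitted inputs. As in \eqref{eq:orth}, $g$ is orthogonal to $f-\E[f|\eta_K]$ for every such $f$. Therefore $\E_\mu[g\,|\,\xi]$ is a function of $\eta_K$.

With $K=[n]$, this says that $u$ is conditionally independent of $\xi$ given $\eta$, so $\mu\in\mathcal M$. With $K=K_a^\emptyset$, it says that $\tilde u_a:=\E_\mu[u_a|\xi]$ is a function of $\eta_{K_a^\emptyset}$. By \eqref{eq:KI} and the fact following it, $\tilde u$ is the closed-loop input of a policy in $\Gamma(\G)$. That policy is feasible because $s$ is affine, and its cost is at most $\E_\mu\ell$ by Jensen's inequality. Thus $J^*(\G)\le J_\infty$.

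\emph{Proof of part (iv):} \ Continue with the same subsequence. For $d\ge n$ the experiment $S=[n]$ is present. Let $\mathcal Z_\infty$ be the countable set of its signals over all levels. Since $|L^d_{[n]}(c^\alpha)|\le1$, we can pass to a further subsequence along which $L^d_{[n]}(c^\alpha)$ converges for every finitely supported $\alpha\in\mathbb Z^{\mathcal Z_\infty}$.

By (C1), the limit is a positive definite function of $\alpha$, equal to one at the origin. By Bochner's theorem \cite[Sec.~1.4.3]{Rud62}, it equals $\E\theta^\alpha$ for a random $\theta\in\T^{\mathcal Z_\infty}$, whose law is unique. Again by (C1), this law is invariant under label permutations, and the probe coordinates are independent and uniform. Since $K_a^{[n]}=I_a$, applying $\tau$ to every coordinate gives a probing array. Let $\nu\in\mathcal N$ be the law that it defines, and let $\theta^\iota$ collect the coordinates of $\theta$ belonging to $(v^\iota,w^\iota)$.

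The limit of (C5) reads
\[
2\re\E_\mu[q(y)\phi(c(y),c(u))]-\E[q(v^\one)|\phi(\theta^\one)|^2]\le\|p\|^2
\]
for all trigonometric polynomials $\phi$ on $\T^{n+N_u}$. These are dense in the $L^2$ space of the sum of the laws of $(c(y),c(u))$ and $\theta^\one$. The inequality therefore holds for all bounded Borel $\phi$ on the torus. Taking $\phi=\varphi\circ\tau$, with $\tau$ applied coordinatewise, shows that $(\mu,\nu)$ is feasible for \eqref{eq:LP}. Theorem~\ref{thm:exact} gives a feasible policy with $J(\gamma)\le\E_\mu\ell\le J_\infty$. With part (i), this completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:coer}}\label{app:coer}

Suppose that $L(|u|^2)/(1+L(\ell))\to\infty$ along a sequence of feasible points. The matrix $L((\xi,u)(\xi,u)\tp)$ is positive semidefinite, and its $\xi$-block is $M$. Divide it by $L(|u|^2)$ and pass to a convergent subsequence. The limit vanishes outside its $u$-block $Y$. This block is positive semidefinite with unit trace, and $\operatorname{Tr}(RY)=0$. By (C3), $FYF\tp$ has nonnegative entries.

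The range of $Y$ lies in $\ker R$, so $\ker R\ne\{0\}$. Let the columns of $V$ be a basis of $\ker R$. By Assumption~\ref{as:coer}, $FVz\le0$ only for $z=0$. Hence $FV$ is injective, and Stiemke's theorem of the alternative gives a strictly positive vector $\varpi$ with $\varpi\tp FV=0$. Then $\varpi\tp FYF\tp\varpi=0$, which forces $FYF\tp=0$. Thus $FY=0$, and injectivity gives $Y=0$, a contradiction. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

Let $\mathcal Z$ be the set of all closed-loop signals in case (i), and the stated set in case (ii). Let $L_S$ be the corresponding functional, and put $r=\lfloor d/|\mathcal Z|\rfloor\ge d/(2|\mathcal Z|)$. For $\theta\in\T^{\mathcal Z}$ define the Fej\'er kernel
\[
\Phi_\theta=|h_\theta|^2,\qquad h_\theta=\prod_{z\in\mathcal Z}r^{-1/2}\sum_{l=0}^{r-1}(\bar\theta_zc_z)^l\in\mathcal T_{d-1}.
\]
With $d\theta$ the uniform probability measure,
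\begin{equation}\label{eq:fejer}
\int\Phi_\theta\,\theta^\alpha\,d\theta=c^\alpha\prod_z\big(1-|\alpha_z|/r\big)_+ .
\end{equation}
So $\rho(\theta):=L_S(\Phi_\theta)$ is a probability density. If $\theta$ is drawn from it, then
\begin{equation}\label{eq:mom}
|\E\theta^\alpha-L_S(c^\alpha)|\le|\alpha|_1/r\qquad\text{for }|\alpha|_1\le2d .
\end{equation}

In case (ii), $\rho$ inherits the symmetry of $L_S$. Let $\alpha\ne0$ be supported on the probes. Either the product in \eqref{eq:fejer} vanishes, or $|\alpha|_1\le d$ and $L_S(c^\alpha)=0$ by (C1). Hence $\E\theta^\alpha=0$, and the probes are independent and uniform. With \eqref{eq:mom}, this proves (ii).

In case (i), define $\hat z=L(z\Phi_\theta)/\rho(\theta)$ for real $z\in\mathcal P_1$, wherever $\rho>0$. The map $z\mapsto\hat z$ is linear and fixes constants, so $\hat z=z(\hat\xi,\hat u)$. Let $\mu$ be the law of $(\hat\xi,\hat u)$. By (C3), $\hat s\ge0$. Cauchy--Schwarz gives $\rho\hat z^2\le L(z^2\Phi_\theta)$, and integration gives $\E\hat z^2\le L(z^2)$.

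For a signal $z$, constraint (C2) yields
\[
\rho(\theta)\,(\hat z+\im)\,(\theta_z-c(\hat z))=L\big((z+\im)(\theta_z-c_z)\Phi_\theta\big).
\]
We have $|\hat z+\im|\ge1$, and \eqref{eq:fejer} gives $\int|\theta_z-c_z|^2\Phi_\theta\,d\theta=2/r$. Apply Cauchy--Schwarz to the elements $(z-\im)h_\theta$ and $(\theta_z-c_z)h_\theta$ of $\mathcal V^\emptyset$, and then to the integral over $\theta$. This gives
\[
\E|\theta_z-c(\hat z)|\le\big(2(1+L(z^2))/r\big)^{1/2}.
\]
Finally, $L(z^2)=O(1+L(|u|^2))$ and $|\theta^\alpha-c(\hat z)^\alpha|\le\sum_z|\alpha_z||\theta_z-c(\hat z)|$. Combining these estimates with \eqref{eq:mom} proves (i). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Let $\mathcal U$ be the box of feasible inputs. The zero policy is feasible, so $J^*(\G_I)<\infty$. Take $d$ large, and fix a feasible point of \eqref{eq:SDP}. By (C3), $L(u_a^2)\le\bar u_a^2$. Set
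\begin{gather*}
\varrho=n+(2n+3)(n+N_u+2),\qquad\beta=\frac{\sigma}{8n(\varrho+\sigma)},\\
\lambda=d^{-\beta},\qquad\epsilon=\lambda^{1/\sigma},\qquad k=\lceil d^{1/(2n)}\rceil .
\end{gather*}
Then $\epsilon^{-2\varrho}d^{-1/(4n)}=\lambda^2$. Let $\mu$ and $\theta$ be given by Lemma~\ref{lem:round} with this $k$. Both error bounds in that lemma are $O(d^{-1/2}\|g\|_*)$.

\emph{Step 1: The cost in terms of outputs.} \ Put $\xi^\circ=\E[\xi|\eta]$, an affine function of $\eta=y-Du$, and define $\ell^\circ(y,u)=\ell(\xi^\circ,u)$. Expand the quadratic form $\ell$ about $(\xi^\circ,u)$. The functional $L$ annihilates the cross terms, by (C1) and by \eqref{eq:orth} with $K=[n]$. Thus
\[
L(\ell)=L(\ell^\circ)+\ell_0,\qquad \ell_0:=\E\,\ell(\xi-\xi^\circ,0).
\]
Likewise, $J(\gamma)=\E\,\ell^\circ+\ell_0$ for every feasible policy.

\emph{Step 2: A test function.} \ Let $p_\epsilon$ be the convolution of $p$ with a fixed smooth compactly supported probability density, rescaled to width $\epsilon$. Then $\|p-p_\epsilon\|=O(\lambda)$, and the derivatives of $p_\epsilon$ of order $j$ are $O(\epsilon^{-n-j})$.

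Choose two smooth compactly supported cutoffs with values in $[0,1]$. The first, $\chi_0(y)$, is fixed and equals one on $\operatorname{supp}p+D\mathcal U$. The second, $\chi(u)$, equals one on $\mathcal U$, vanishes at distance $\epsilon^{2n+3}$ or more from $\mathcal U$, and has derivatives of order $j$ bounded by $O(\epsilon^{-(2n+3)j})$. Put
\[
\Psi=\chi_0\ell^\circ,\qquad\psi=p_\epsilon(y-Du)-\lambda\Psi,\qquad\phi=\chi\psi/q(y).
\]
The function $\phi$ is smooth and supported in a fixed compact set, so it extends smoothly to $\T^{n+N_u}$. On this torus, $\|\cdot\|_*$ is bounded by a constant times the norm of $C^{n+N_u+2}$. Hence $\|\phi\|_*=O(\epsilon^{-\varrho})$, and likewise $\|p_\epsilon\|_*=O(\epsilon^{-\varrho})$.

Truncating the Fourier series of $\phi$ at degree $d-n$ changes it uniformly by $O(\epsilon^{-\varrho}/d)$. Apply (C5) with $S=[n]$ to the truncation, and then use Lemma~\ref{lem:round}. With $g=q\phi^2$, this gives
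\begin{equation}\label{eq:r1}
2\E_\mu[\chi\psi]-\E g(\theta^\one)\le\|p\|^2+O(\lambda^2).
\end{equation}

\emph{Step 3: The closed-loop term.} \ Under $\mu$ we have $u\in\mathcal U$, and so $\chi=1$. Also $\E_\mu\Psi\le\E_\mu\ell^\circ\le L(\ell^\circ)$. The Fourier truncation of $p_\epsilon(\eta)$ involves only exogenous signals. Hence (C1) and Lemma~\ref{lem:round}(i) give $\E_\mu p_\epsilon(\eta)=\langle p,p_\epsilon\rangle+O(\lambda^2)$. Therefore
\begin{equation}\label{eq:r2}
\E_\mu[\chi\psi]\ge\langle p,p_\epsilon\rangle-\lambda(L(\ell)-\ell_0)-O(\lambda^2).
\end{equation}

\emph{Step 4: The open-loop term.} \ Divide $\T$ into $k$ equal arcs, ordered by angle. For each output $j$, assign the probe coordinate of $\theta$ with the $l$th smallest angle to the $l$th arc. Let $\iota_j(y)$ be the label of the probe assigned to the arc containing $c(y_j)$. Define $\gamma_a(y)$ by applying $\tau$ to the coordinate of $\theta$ that belongs to $w_a^{\iota(y)}$. This is a random piecewise constant policy in $\Gamma(\G_I)$. Let $\gamma'$ be its entrywise projection onto $\mathcal U$, which is feasible.

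By symmetry, $\E g(\theta^\one)=\E\,k^{-n}\sum_\iota g(\theta^\iota)$. Each value of $\iota(y)$ has probability $k^{-n}$ under the density $q$. The $l$th order statistic of $k$ uniform variables on $[0,1]$ has mean $l/(k+1)$ and variance at most $1/(4k)$. Thus a probe is at expected distance $O(k^{-1/2})$ from any point of its arc. Moving the probes to $c(y)$ therefore changes the average by $O(k^{-1/2}\|g\|_*)=O(\lambda^2)$. Moreover, $g$ is nonnegative and vanishes when a response coordinate equals $1$, so the convention $\tau(1)=0$ cannot decrease it. Since $qg=(\chi\psi)^2$,
\[
\E g(\theta^\one)\le\E\int(\chi\psi)^2(y,\gamma(y))\,dy+O(\lambda^2).
\]

Where $\chi(\gamma(y))\ne0$, we have $|\gamma(y)-\gamma'(y)|\le\epsilon^{2n+3}$. For $u$ near $\mathcal U$, the function $\psi^2$ vanishes for $y$ outside a fixed ball and has Lipschitz constant $O(\epsilon^{-2n-1})$ in $u$. So the integral is at most $\int\psi(y,\gamma'(y))^2dy+O(\epsilon^2)$, and $\epsilon^2\le\lambda^2$.

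Now expand the square. By Lemma~\ref{lem:open}(ii), the first term is $\|p_\epsilon\|^2$. The last term is $O(\lambda^2)$. In the cross term, replacing $p_\epsilon$ by $p$ costs $O(\lambda\|p-p_\epsilon\|)=O(\lambda^2)$, by Cauchy--Schwarz and Lemma~\ref{lem:open}(ii). After this replacement, \eqref{eq:static} and Step~1 identify the cross term as $-2\lambda(J(\gamma')-\ell_0)$. Hence
\begin{equation}\label{eq:r3}
\E g(\theta^\one)\le\|p_\epsilon\|^2-2\lambda(\E J(\gamma')-\ell_0)+O(\lambda^2).
\end{equation}

Substituting \eqref{eq:r2} and \eqref{eq:r3} in \eqref{eq:r1} gives
\[
2\lambda\big(\E J(\gamma')-L(\ell)\big)\le\|p-p_\epsilon\|^2+O(\lambda^2)=O(\lambda^2).
\]
Thus $J^*(\G_I)\le\E J(\gamma')\le L(\ell)+O(d^{-\beta})$, uniformly over feasible points. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Since $u_1(0)$ affects $y_2(1)$, every partially nested supergraph makes $y_1(0)$ available to $u_2(1)$. Setting $u_2(1)=y_1(0)$ and the other inputs to zero, in each pair, gives zero cost.

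\emph{Proof of part (i):} \ We have $0\le J^{\rm LB}(\G)\le J^*(\G)=0$. Here $R$ is the identity and $\eta$ is the nonconstant part of $\xi$, so both assumptions hold. The proof of Theorem~\ref{thm:main}(iv) gives a policy with cost $\lim_dJ_d=J^*(\G_I)$. If this cost were zero, then $u(0)=0$, and $\xi_1(0)$ would be a function of $(\xi_2(0),\xi_2(1))$. That is impossible, because the disturbance has a density.

\emph{Proof of part (ii):} \ Take a feasible point at level three and consider one pair, with cost $\ell_{\rm pair}$. Abbreviate
\[
\eta_*=\eta_1(0),\quad u_*=u_2(1),\quad y'=y_2(1),\quad\eta'=\eta_2(1),\quad A=\arctan2 .
\]
Let $S$ consist of the output $y'$, with first probe $v$, and let $w$ be the corresponding response of $u_*$. Direct integration gives
\[
\kappa_S=\tfrac14,\qquad\E c(\eta_*)=1-A,\qquad\E q(\eta')=\frac A{2\pi},\qquad\E q(v)=\frac1{2\pi}.
\]

Take $\phi=1+\bar c_{\eta_*}c_{u_*}$. The set $K^S_a$ for the input $u_*$ consists of $y_2(0)$ and $y'$, and $\eta_*$ is independent of $\eta_2(0)$. By \eqref{eq:orth},
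\[
L_S(q(v)c_w\bar c_{\eta_*})=(1-A)\,L_S(q(v)c_w).
\]
Cauchy--Schwarz gives $|L_S(q(v)c_w)|\le L_S(q(v))$. Since $A>1$, it follows that $L_S(q(v)|\phi|^2)\le A/\pi$. Applying (C5) to scalar multiples of $\phi$ yields
\begin{equation}\label{eq:e1}
|L(q(y')\phi)|\le\sqrt{A/(4\pi)}<0.2969 .
\end{equation}

For closed-loop signals $z,z'$ and $|\alpha|_1\le2$, constraint (C2) implies
\[
2\im\,L((c_z-c_{z'})c^\alpha)=L\big((z-z')(1-c_z)(1-c_{z'})c^\alpha\big).
\]
Expanding and using Cauchy--Schwarz gives $|L((c_z-c_{z'})c^\alpha)|\le2L((z-z')^2)^{1/2}$. Apply this to the identity
\[
q(y')\phi-2q(\eta')=2\big(q(y')-q(\eta')\big)+q(y')\,\bar c_{\eta_*}(c_{u_*}-c_{\eta_*}),
\]
recalling that $q(z)=(2-c_z-\bar c_z)/(4\pi)$. We obtain
\[
\Big|L(q(y')\phi)-\frac A\pi\Big|\le\frac2\pi\Big(L\big((u_1(0)+u_2(0))^2\big)^{1/2}+L\big((u_*-\eta_*)^2\big)^{1/2}\Big)\le\frac2\pi\sqrt{3L(\ell_{\rm pair})}.
\]
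Since $A/\pi>0.3524$, comparison with \eqref{eq:e1} gives $L(\ell_{\rm pair})>1/500$. Summing over the $N/2$ pairs completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Wit68} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.

\bibitem{PT86} C. H. Papadimitriou and J. N. Tsitsiklis, ``Intractable problems in control theory,'' \emph{SIAM J. Control Optim.}, vol.~24, 1986.

\bibitem{HC72} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems---Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.

\bibitem{FK18} L. Furieri and M. Kamgarpour, ``Robust distributed control beyond quadratic invariance,'' arXiv:1803.05528, 2018.

\bibitem{LB20} W. Lin and E. Bitar, ``Decentralized control of constrained linear systems via assume-guarantee contracts,'' arXiv:2004.03262, 2020.

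\bibitem{GPS13} P. Grover, S. Y. Park, and A. Sahai, ``The finite-dimensional Witsenhausen counterexample,'' arXiv:1003.0514, 2010.

\bibitem{KC15} A. A. Kulkarni and T. P. Coleman, ``An optimizer's approach to stochastic control problems with nonclassical information structures,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{OT26} ``Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample,'' arXiv:2612.29310, 2026.

\bibitem{LB17} W. Lin and E. Bitar, ``A convex information relaxation for constrained decentralized control design problems,'' arXiv:1708.03991, 2017.

\bibitem{Chu72} K.-C. Chu, ``Team decision theory and information structures in optimal control problems---Part II,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.

\bibitem{KWG11} D. Kuhn, W. Wiesemann, and A. Georghiou, ``Primal and dual linear decision rules in stochastic and robust optimization,'' \emph{Math. Program.}, vol.~130, 2011.

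\bibitem{HGK11} M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, ``An efficient method to estimate the suboptimality of affine controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{BK11} D. Bampou and D. Kuhn, ``Scenario-free stochastic programming with polynomial decision rules,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.

\bibitem{SKRC19} N. Saldi, C. D. Kar{\i}ks{\i}z, M. Raginsky, and E. Chitambar, ``Non-signaling approximations of stochastic team problems,'' arXiv:1905.07162, 2019.

\bibitem{BH13} F. G. S. L. Brand\~ao and A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2013.

\bibitem{SYL17} N. Saldi, S. Y\"uksel, and T. Linder, ``Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

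\bibitem{SY22} N. Saldi and S. Y\"uksel, ``Geometry of information structures, strategic measures and associated stochastic control topologies,'' \emph{Probab. Surveys}, vol.~19, pp.~450--532, 2022.

\bibitem{AGM26} K. Avrachenkov, L. Gamertsfelder, and B. Mourrain, ``Weighted moment-SoS approach to POMDPs with polynomial data: Duality and convergence,'' arXiv:2612.24089, 2026.

\bibitem{Wit88} H. S. Witsenhausen, ``Equivalent stochastic control problems,'' \emph{Math. Control Signals Systems}, vol.~1, 1988.

\bibitem{NW20} M. Navascu\'es and E. Wolfe, ``The inflation technique completely solves the causal compatibility problem,'' \emph{J. Causal Inference}, vol.~8, 2020.

\bibitem{Kal05} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{Las01} J. B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol.~11, 2001.

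\bibitem{Bach22} F. Bach, ``Sum-of-squares relaxations for information theory and variational inference,'' arXiv:2206.13285, 2022.

\bibitem{FF21} K. Fang and H. Fawzi, ``The sum-of-squares hierarchy on the sphere and applications in quantum information theory,'' \emph{Math. Program.}, vol.~190, 2021.

\bibitem{CHS81} S. Cambanis, S. Huang, and G. Simons, ``On the theory of elliptically contoured distributions,'' \emph{J. Multivariate Anal.}, vol.~11, 1981.

\bibitem{Rud62} W. Rudin, \emph{Fourier Analysis on Groups}. Interscience, 1962.

\end{thebibliography}

\end{document}
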